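# Optimal scaling laws of Langevin training over all architectures for power-law distributed kernel eigenvalues

Claude

*Autonomous unpublished manuscript*

## Abstract

Kramp, Lindner and Helias studied Langevin training of a linear student at inverse temperature $\beta$, on $P$ noiseless samples with Gaussian features and kernel eigenvalues $i^{-1-\alpha}$. They found a test error of order $(\beta P)^{-\alpha/(1+\alpha)}$ at the optimal stopping time. We determine how far this law can be improved for the same Gaussian teacher, if the student may be any smoothly parametrized model with any smooth prior, chosen before the data are seen.

Let $\beta$ be fixed and $P\to\infty$. In equilibrium only the constant can be improved, and we find its optimal value. With early stopping the exponent changes. Suppose that training starts from the prior with outputs of order one, stops at a predetermined time, and obeys a polylogarithmic output bound of at least $4\log P$. Then the optimal test error is $P^{-\min\{\alpha,\,3\alpha/(2+\alpha)\}}$ up to logarithmic factors. If only the initial outputs are constrained, the optimal exponent is the Bayes exponent $\alpha$. The matching example is an artificial landscape, not a standard network. It spends the free energy released by fitting the leading modes on measuring modes far below the thermal noise.

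## 1 Introduction

Regression with a power-law spectrum is a standard solvable model of neural scaling laws. With eigenvalues $i^{-1-\alpha}$, a Gaussian teacher and exact labels, $P$ samples determine about $P$ modes, and the best test error is of order $P^{-\alpha}$.

Kramp et al. (2026) added thermal noise to the training dynamics. In a large-noise approximation they obtained the optimally stopped error

$$\mathcal L(t^*)\approx \tfrac12\,\Gamma(a)\,(ab)^{-a},\qquad a:=\frac{\alpha}{1+\alpha},\qquad b:=\beta P. \tag{1}$$

At fixed temperature the exponent thus drops from $\alpha$ to $\alpha/(1+\alpha)$, although the labels contain as much information as before. They proposed non-linear networks as the next step. This raises the question of whether the loss in the exponent is due to the temperature or to the linear student.

We answer it by optimizing over all students that are chosen independently of the data. Specifically, we

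- show that for $1\ll b\ll P^{1+\alpha}$ the smallest equilibrium error is asymptotically $(2b)^{-a}/(a(2-a))$, and that a linear student attains it (Theorem 1);
- prove that a student started from its prior, with initial outputs of order one and all outputs of size at most $B$, has error at least of order $\min\{P,\,b,\,(b^3B^2)^{1/(2+\alpha)}\}^{-\alpha}$ at every predetermined time, for $b,B\ge1$ (Theorem 2);
- construct a student that attains this bound up to logarithms, provided $b$ grows at least like a power of $P$ and $B\ge4\log P$ (Theorem 3).

For the spectrum $i^{-3/2}$ simulated by Kramp et al., the best law at fixed temperature is therefore $P^{-1/3}$ in equilibrium and $P^{-1/2}$, up to logarithms, with early stopping.

## 2 Related works

Among static approaches, Seung et al. (1992) identified $\beta P$ as the relevant variable at high temperature. The noiseless and noisy exponents of kernel regression are described by Bordelon et al. (2020) and Cui et al. (2021). Minimax lower bounds for noisy labels (Caponnetto & De Vito, 2007) do not apply here, since our labels are exact and estimators with exponent $\alpha$ exist. Our equilibrium bound rests on the fluctuation-dissipation theorem, which Govern & ten Wolde (2014) used in a similar spirit for cellular sensing. It also uses the non-negativity of the Gibbs generalization gap (Aminian et al., 2021).

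Among dynamical approaches, Bordelon et al. (2025) show that feature learning can improve scaling exponents in a model without a heat bath. The closest results to our lower bound are those of Goldt & Seifert (2017), who bound learned information by entropy production, and Harel et al. (2025), who bound the divergence from the prior by the initial loss. The latter bound, combined with rate-distortion theory, gives the term $b$ in Theorem 2. We show that this term can be attained for $\alpha\le1$, and that a stronger obstruction takes over for $\alpha>1$ when the outputs are bounded.

That obstruction is a response inequality. Earlier inequalities of this type are due to Cugliandolo et al. (1997) and Dechant & Sasa (2020). Ptaszyński et al. (2024) and Kwon et al. (2024) bound the response of steady-state jump processes to barrier perturbations by the dissipation. We need a version for relaxing diffusions and many simultaneous perturbations of the potential. We derive it from a speed limit of the kind proved by Koyuk & Seifert (2020).

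Our construction borrows kinetic discrimination from the theory of molecular copying (Bennett, 1979; Sartori & Pigolotti, 2013). It also uses adaptive refinement from one-bit measurements (Baraniuk et al., 2017) and the approximation of graph Laplacians by continuous ones (Colin de Verdière, 1987). To our knowledge, the optimal scaling laws over architectures have not been determined before.

## 3 Setup

We use the data model and teacher average of Kramp et al. (2026, Appendix G), with infinitely many features. For a random input $x$, let $z_1(x),z_2(x),\dots$ be independent standard normal variables. The teacher is

$$y(x)=\sum_{i\ge1}\bar w_i\sqrt{\eta_i}\,z_i(x),\qquad \eta_i=i^{-1-\alpha},\qquad \bar w_i\overset{\text{iid}}{\sim}\mathcal N(0,1),$$

with $\alpha>0$. The training set consists of $P$ independent inputs $x_\mu$ with labels $y_\mu=y(x_\mu)$. We write $\|\cdot\|$ for the $L^2$ norm of a function of $x$ or the operator norm of a matrix, and $|\cdot|$ for the Euclidean norm.

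An **architecture** consists of a measurable family of functions $f_\theta\in L^2$, with $f_\theta(x)$ smooth in $\theta\in\mathbb R^d$, and a smooth positive prior density $\pi$. It may depend on $\alpha$, $P$, $\beta$ and the feature map. It may not depend on the teacher or the training set.

With $H(f)=\frac12\sum_\mu(y_\mu-f(x_\mu))^2$, training follows

$$d\theta_t=-\nabla_\theta\big[H(f_{\theta_t})-\beta^{-1}\log\pi(\theta_t)\big]dt+\sqrt{2/\beta}\;dW_t,\qquad \theta_0\sim\pi. \tag{2}$$

A Gaussian prior gives weight decay. Starting from the prior ensures that the regularizer supplies no free energy of its own.

Given the data, $p_t$ denotes the law of $\theta_t$, and $p_\infty=\pi e^{-\beta H}/Z$ is the Gibbs posterior. The diffusion does not explode, and its semigroup is self-adjoint in $L^2(p_\infty)$ (Bakry et al., 2014, Section 3.2). The test error is

$$\mathcal L(t)=\tfrac12\,\mathbb E\|y-f_{\theta_t}\|^2,$$

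averaged over teacher, inputs and dynamics. For $t=\infty$ we draw $\theta$ from $p_\infty$.

Let $F(\theta)=(f_\theta(x_\mu))_{\mu\le P}$. For $1\le B\le\infty$, the class $\mathcal A(B)$ contains the architectures with

$$\mathbb E_{\theta\sim\pi}\|f_\theta\|^2\le1,\qquad \mathbb E\,\sup_\theta P^{-1}|F(\theta)|^2\le B^2. \tag{3}$$

The second condition holds whenever $|f_\theta(x)|\le B$, as for a committee machine with bounded activation and fixed readout. The dimension $d$ and the size of the gradients are unrestricted.

Constants $c,C>0$ depend only on $\alpha$. We use two standard facts about a $P\times m$ standard Gaussian matrix $G$ (see Davidson & Szarek, 2001). First, $\mathbb E\|G\|^2\le(\sqrt P+\sqrt m)^2+1$. Second, for $m\le P$,

$$\Pr\big(\text{all singular values of $G$ lie within }\sqrt m+s\text{ of }\sqrt P\big)\ge1-2e^{-s^2/2}. \tag{4}$$

## 4 Theory

### 4.1 Background

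The divergence $\mathrm{KL}(p_t\|p_\infty)$ is non-increasing and starts at $S:=\beta\,\mathbb E_\pi H+\log Z$. Since $H\ge0$ and $Z\le1$, it follows, as in Harel et al. (2025), that

$$S\le\beta\,\mathbb E_\pi H,\qquad \mathrm{KL}(p_t\|\pi)\le S-\log Z=\beta\,\mathbb E_\pi H. \tag{5}$$

Under (3), the data average of $\beta\,\mathbb E_\pi H$ is at most $\frac b2(1+\sum_i\eta_i)$. Training therefore has a free-energy budget of order $b$, measured in units of the temperature.

### 4.2 Response and fluctuations

To learn a mode, the student must respond to it. In equilibrium, a response $\chi$ to a label forces a variance $\chi/\beta$ of the corresponding output. Optimizing this bias-variance trade-off leads to

$$\Phi(u):=\min_{\chi\ge0}\big[u(1-\chi)^2+\chi\big]=\begin{cases}u,&u\le\frac12,\\ 1-\frac1{4u},&u\ge\frac12.\end{cases}$$

**Lemma 1.** Let $\kappa_1\ge\dots\ge\kappa_P$ be the eigenvalues of the kernel matrix $K_{\mu\nu}=\sum_i\eta_iz_i(x_\mu)z_i(x_\nu)$. Every architecture satisfies

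$$\mathcal L(\infty)\ge\frac1{2b}\,\mathbb E\sum_{j\le P}\Phi(\beta\kappa_j).$$

Out of equilibrium the response can be larger, by an amount that the budget limits.

**Lemma 2.** Let $U$ be a smooth function on a flat torus, and let $h,\varphi$ be smooth with values in $\mathbb R^n$. Consider the diffusion with generator $\Delta-\nabla(U-\epsilon\cdot h)\cdot\nabla$, started from a smooth positive density $p_0$ that does not depend on $\epsilon\in\mathbb R^n$. Put $S=\mathrm{KL}(p_0\|p_\infty)$ with $p_\infty\propto e^{-U}$. At $\epsilon=0$ and for all $t\ge0$,

$$\Big|\sum_{i\le n}\partial_{\epsilon_i}\mathbb E\,\varphi_i(\theta_t)\Big|\le4\,\sup|h|\,\sqrt{(1+S)\,\mathbb E|\varphi(\theta_t)|^2}.$$

It matters that the bound contains the supremum of the Euclidean norm of $h$. Treating each mode separately would give $3\alpha/(1+\alpha)$ in place of the sharp exponent $3\alpha/(2+\alpha)$. Lemmas 1 and 2 are proved in Appendices A and B.

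### 4.3 Effective dynamics between wells

The output on a barrier between two wells controls how often the barrier is crossed. It hardly affects the test error, because the barrier is rarely occupied. The next lemma, proved in Appendix D, lets us exploit this.

**Lemma 3.** Take a finite tree with masses $m_o>0$ and outputs $f_o\in L^2$ on its vertices, and conductances $c_e>0$ and outputs $f_e\in L^2$ on its edges, all independent of the data. Let $O_t$ be the Markov chain with initial law proportional to $m$ that leaves $o$ through an incident edge $e$ at rate

$$\frac{c_e\,e^{-\beta H(f_e)}}{m_o\,e^{-\beta H(f_o)}}. \tag{6}$$

There are architectures with $d=2$, indexed by $M\to\infty$, such that for each $t\ge0$,

$$\mathcal L(\beta Mt)\to\tfrac12\mathbb E\|y-f_{O_t}\|^2,\qquad \mathbb E_\pi\|f_\theta\|^2\to\mathbb E\|f_{O_0}\|^2 .$$

Each of their outputs is some $f_o$ or $f_e$ multiplied by a number in $[0,1]$.

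## 5 Neural Scaling Laws

### 5.1 Equilibrium error

**Theorem 1.** Let $P\to\infty$ and $b\to\infty$ with $b=o(P^{1+\alpha})$. Then

$$\inf_{\text{architectures}}\mathcal L(\infty)=(1+o(1))\,\frac{(2b)^{-a}}{a(2-a)}.$$

The value is attained by the linear student $\sum_i w_i\sqrt{\eta_i}z_i$ on the modes with $b\eta_i>\frac12$, with independent priors $w_i\sim\mathcal N\big(0,\,2-1/(b\eta_i)\big)$.

The proof is in Appendix A. For $\alpha=\frac12$, the estimate (1) is about $1.93\,b^{-1/3}$ and the optimum is about $1.43\,b^{-1/3}$. Equilibrium feature learning cannot gain more on this task.

Early stopping alone does not improve the exponent either. Consider the linear student of Kramp et al. with weight decay $\lambda$, started from zero or from its prior. Let $Q$ be its feature matrix, so that $\mathbb EQ=P\,\mathrm{diag}(\eta_i)$. Along an eigenvector of $Q$ with eigenvalue $q>0$, the response is

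$$\chi=\frac{q\,(1-e^{-(q+\lambda)t})}{q+\lambda}\in[0,1],$$

and the variance is at least $\chi/(\beta q)$. The squared weight error is therefore at least $(1-\chi)^2+\chi^2/(\beta q)\ge(1+\beta q)^{-1}$. The last bound also holds for $q=0$. Operator convexity of the inverse gives $\mathcal L(t)\ge\frac12\sum_i\eta_i/(1+b\eta_i)\ge cb^{-a}$ for $b\ge1$.

### 5.2 Error at finite times

Define

$$k_*=\min\big\{P,\;b,\;(b^3B^2)^{1/(2+\alpha)}\big\}.$$

**Theorem 2.** Let $P\ge1$, $b\ge1$ and $1\le B\le\infty$. Every architecture in $\mathcal A(B)$ satisfies $\mathcal L(t)\ge c\,k_*^{-\alpha}$ at every deterministic time $t\ge0$.

The three terms limit the number $k$ of learned modes in different ways. There are only $P$ labels. Storing a mode costs about one unit of the budget $b$. Finally, an output of size $B$ couples to mode $k$ with strength $bB\sqrt{\eta_k}$. When this is small, the mode must be measured about $(b^2B^2\eta_k)^{-1}$ times, at a cost of about one unit each. Doing so for $k$ modes requires $k^{2+\alpha}\lesssim b^3B^2$. Appendix C gives the proof.

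### 5.3 Early stopping

**Theorem 3.** Fix $\delta>0$. Let $P\ge P_0(\alpha,\delta)$, $b\ge P^\delta$ and $4\log P\le B\le\infty$. There are an architecture in $\mathcal A(B)$ and a deterministic time $t$ such that

$$\mathcal L(t)\le k_*^{-\alpha}(\log P)^C.$$

The student starts at the zero function with high probability and descends a binary tree of wells. At each well it chooses between two barriers, whose outputs are the current estimate plus or minus a probe function. The choice records one noisy bit about the residual. The fit of the leading modes drives the descent and then holds the student in its final well. Appendix E gives the construction.

For fixed $\beta$, the three theorems determine the optimal exponent $\gamma$ in $\mathcal L=P^{-\gamma+o(1)}$.

| Students | Time | Optimal $\gamma$ |
|---|---|---|
| all architectures | equilibrium | $\alpha/(1+\alpha)$ |
| $\mathcal A(B)$, $4\log P\le B\le(\log P)^{O(1)}$ | early stopping | $\min\{\alpha,\ 3\alpha/(2+\alpha)\}$ |
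| $\mathcal A(P^\omega)$, $\omega>0$ | early stopping | $\min\{\alpha,\ (3+2\omega)\alpha/(2+\alpha)\}$ |
| $\mathcal A(\infty)$ | early stopping | $\alpha$ |

## 6 Discussion

The exponent found by Kramp et al. is optimal for all architectures in equilibrium, and for their linear student at all times. Non-linearity and early stopping together improve it for every $\alpha>0$.

The improvement changes character at $\alpha=1$. For $\alpha\le1$, a fixed temperature costs at most logarithmic factors relative to the Bayes rate. For $\alpha>1$, the Bayes exponent requires outputs of size $P^{(\alpha-1)/2-o(1)}$. With polylogarithmic outputs the exponent stays below $3$, however fast the spectrum decays.

The results have limitations. Theorems 2 and 3 differ by logarithmic factors. The lower bounds concern a single iterate at constant temperature, so they do not cover cooling or averaging of iterates. Theorem 2 also requires initialization from the prior. The example has exponentially many wells, uses knowledge of the features, and comes with no bound on computational cost. Whether a standard network can beat the exponent $\alpha/(1+\alpha)$ remains open.

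## Impact Statement

This work is theoretical. It describes limits of training under thermal noise, and we foresee no direct societal consequences.

# Appendix

## A Stationary limit

### A.1 Proof of Lemma 1

**The test error dominates the training error.** This step follows Aminian et al. (2021). Replace $x_1$ by a fresh input $x'$, and call the new posterior $p'_\infty$. Let $l(\theta)$ and $l'(\theta)$ be the losses $\frac12(y-f_\theta)^2$ at $x_1$ and $x'$. Then $\log(p_\infty/p'_\infty)=\beta(l'-l)+\text{const}$. Non-negativity of the symmetrized KL divergence gives

$$\mathbb E_{p_\infty}l+\mathbb E_{p'_\infty}l'\le\mathbb E_{p_\infty}l'+\mathbb E_{p'_\infty}l.$$

Averaging over the data and using exchangeability yields $\mathbb E|Y-F|^2/(2P)\le\mathcal L(\infty)$, where $Y=(y_\mu)_\mu$.

**The training error.** Condition on the inputs. Then $Y\sim\mathcal N(0,K)$, and we use coordinates in an eigenbasis of $K$. Let $\bar F(Y)=\mathbb E_{p_\infty}F$. Differentiating the Gibbs weight gives

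$$\partial\bar F_j/\partial Y_j=\beta\,\mathrm{Var}_{p_\infty}(F_j).$$

Since $\mathrm{KL}(p_\infty\|\pi)\ge0$, we have $\beta\,\mathbb E_{p_\infty}H\le-\log Z$. Restricting the integral $Z$ to a ball in $\theta$ shows that $-\log Z$ grows at most quadratically in $Y$. The first two moments of $F$ therefore grow polynomially, and Gaussian integration by parts applies.

With $\chi_j=\beta\,\mathbb E\,\mathrm{Var}_{p_\infty}(F_j)\ge0$, it gives $\mathbb E[Y_j(Y_j-\bar F_j)]=\kappa_j(1-\chi_j)$. By Cauchy–Schwarz,

$$\mathbb E(Y_j-F_j)^2=\mathbb E(Y_j-\bar F_j)^2+\frac{\chi_j}\beta\ \ge\ \kappa_j(1-\chi_j)^2+\frac{\chi_j}\beta\ \ge\ \frac{\Phi(\beta\kappa_j)}\beta.$$

Sum over $j$ and average over the inputs. ∎

### A.2 Proof of Theorem 1

Comparing the monotone sum with its integral, and substituting $u=b\,i^{-1-\alpha}$, gives

$$\frac1{2b}\sum_i\Phi(b\eta_i)\sim\frac{(1-a)\,b^{-a}}2\int_0^\infty\Phi(u)\,u^{a-2}\,du=\frac{(2b)^{-a}}{a(2-a)}. \tag{7}$$

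**Lower bound.** Choose $m$ with $b^{1/(1+\alpha)}\ll m\ll P$. The terms $i>m$ in (7) are then negligible. Let $G=(z_i(x_\mu))_{\mu\le P,\,i\le m}$ and $\Lambda=\mathrm{diag}(\eta_1,\dots,\eta_m)$.

By (4) with $s=P^{1/4}$, we have $\|G^\top G/P-I\|=o(1)$ outside an event of probability $2e^{-\sqrt P/2}$. Since $K\succeq G\Lambda G^\top$, it follows that $\kappa_j\ge(1-o(1))P\eta_j$ for all $j\le m$. The function $\Phi$ is increasing and concave with $\Phi(0)=0$. Lemma 1 and (7) give the claim.

**Upper bound.** Now let $m=\#\{i:b\eta_i>\frac12\}=o(P)$, and define $G$ as above. Write the student as $v\cdot z$ with prior $\mathcal N(0,D)$, where $D=\mathrm{diag}(2\eta_i-1/b)$.

The labels are $Y=Gv^*+\xi$ with $v_i^*=\sqrt{\eta_i}\bar w_i$. The tail $\xi$ is centered and independent of $(G,v^*)$. Its covariance is $\tau^2I$, where $\tau^2=\sum_{i>m}\eta_i$. The posterior is Gaussian, with covariance $\Sigma=(\beta G^\top G+D^{-1})^{-1}$ and mean $v^*-\Sigma D^{-1}v^*+\beta\Sigma G^\top\xi$.

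Put $\Sigma_0=(bI+D^{-1})^{-1}$ and $E=G^\top G/P-I$. Then $\Sigma=(I+b\Sigma_0E)^{-1}\Sigma_0$ and $\|b\Sigma_0\|\le1$. On the event $\|E\|=o(1)$, the term containing $\xi$ has mean square at most $\tau^2\beta\,\mathrm{tr}\,\Sigma=o(\tau^2)$. On this event, twice the error conditional on $G$ equals

$$(1+o(1))\Big[\sum_{i\le m}\Big(\frac1{4b^2\eta_i}+\frac1b-\frac1{2b^2\eta_i}\Big)+\tau^2\Big]=\frac{1+o(1)}b\sum_i\Phi(b\eta_i).$$

The complementary event has probability at most $2e^{-\sqrt P/2}$. Since always $\Sigma\preceq2I$ and $\|\beta\Sigma G^\top\|\le\sqrt{2\beta}$, the error has polynomially bounded second moment. By Cauchy–Schwarz, that event contributes negligibly. ∎

## B Response inequality: proof of Lemma 2

Let $\Delta_U=\Delta-\nabla U\cdot\nabla$ have semigroup $T_t$, and let $\rho_s=p_s/p_\infty$. For any initial law $p_0$ with bounded density and any smooth $g$, the usual entropy and variance identities give

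$$\int_0^t\mathbb E|\nabla\log\rho_s|^2(\theta_s)\,ds\le\mathrm{KL}(p_0\|p_\infty),\qquad 2\int_0^t\mathbb E|\nabla T_{t-s}g|^2(\theta_s)\,ds\le\mathbb E\,g(\theta_t)^2. \tag{8}$$

**A speed limit.** For every $s\in(0,t)$,

$$\mathbb E\,\Delta_Ug(\theta_t)=\mathbb E\,\Delta_UT_{t-s}g(\theta_s)=-\mathbb E[\nabla\log\rho_s\cdot\nabla T_{t-s}g](\theta_s).$$

Integrating over $s$ and using Cauchy–Schwarz with (8), we obtain

$$t\,\big|\mathbb E\,\Delta_Ug(\theta_t)\big|\le\sqrt{\tfrac12\,\mathrm{KL}(p_0\|p_\infty)\;\mathbb E\,g(\theta_t)^2}. \tag{9}$$

**A vector form.** Put $u_s=T_{t-s}\varphi$ and $V=\mathbb E|\varphi(\theta_t)|^2$. Jensen's inequality gives $\mathbb E|u_s(\theta_s)|^2\le V$.

Fix $s<t$ and $\zeta\in\mathbb R^n$. Split $p_s$ according to the sign of $\zeta\cdot\Delta_Uu_s$ into conditional laws $\nu_\pm$ with weights $w_\pm$. Their supports are disjoint, so

$$\sum_\pm w_\pm\mathrm{KL}(\nu_\pm\|p_\infty)\le\mathrm{KL}(p_s\|p_\infty)+\log2\le S+\log2.$$

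Apply (9) to each initial law $\nu_\pm$, with time $t-s$ and $g=\zeta\cdot\varphi$. Summing with Cauchy–Schwarz gives

$$(t-s)\,\mathbb E|\zeta\cdot\Delta_Uu_s(\theta_s)|\le\sqrt{\tfrac12(S+\log2)\,\mathbb E(\zeta\cdot\varphi(\theta_t))^2}.$$

Averaging over a standard Gaussian $\zeta$ yields

$$\mathbb E|\Delta_Uu_s(\theta_s)|\le\frac{\sqrt\pi}{2(t-s)}\sqrt{(S+\log2)V}. \tag{10}$$

**The response.** By homogeneity assume $\sup|h|=1$. Duhamel's formula and integration by parts give

$$\sum_i\partial_{\epsilon_i}\mathbb E\varphi_i(\theta_t)=\int_0^t\sum_i\mathbb E[\nabla h_i\cdot\nabla u_{s,i}]\,ds=-\int_0^t\sum_i\mathbb E[h_i\nabla u_{s,i}\cdot\nabla\log\rho_s]\,ds-\int_0^t\mathbb E[h\cdot\Delta_Uu_s]\,ds,$$

where all functions are evaluated at $\theta_s$.

By (8), the first integral on the right is at most $\sqrt{SV/2}$ in absolute value. By (10), the part of the second integral over $[0,t/2]$ is at most $\frac{\sqrt\pi}2(\log2)\sqrt{(S+\log2)V}$.

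On $[t/2,t]$ we use $\partial_su_s=-\Delta_Uu_s$ to write

$$-\int_{t/2}^t\mathbb E[h\cdot\Delta_Uu_s]\,ds=\Big[\mathbb E\,(h\cdot u_s)(\theta_s)\Big]_{t/2}^t-\int_{t/2}^t\mathbb E\,\Delta_U(h\cdot u_s)(\theta_s)\,ds.$$

The boundary terms are at most $2\sqrt V$. Applying (9) at time $s$ with $g=h\cdot u_s$ bounds the last integral by $(\log2)\sqrt{SV/2}$. The lemma follows because

$$\frac{1+\log2}{\sqrt2}+\frac{\sqrt\pi}2\log2+2<4.\qquad∎$$

## C Lower bound: proof of Theorem 2

Let $k=\lceil k_*\rceil\le P$ and $I=\{k+1,\dots,3k\}$. Define $\hat w_i(\theta)=\eta_i^{-1/2}\langle f_\theta,z_i\rangle_{L^2}$. Bessel's inequality gives

$$2\mathcal L(t)\ge\eta_{3k}\,\mathcal E,\qquad \mathcal E:=\mathbb E|\bar w_I-\hat w_I(\theta_t)|^2.$$

It suffices to show $\mathcal E\ge ck$.

**Case $k_*=P$.** Given the inputs and the teacher weights outside $I$, the labels reveal at most $P$ linear functionals of the standard Gaussian vector $\bar w_I$. Its posterior covariance has trace at least $2k-P=k$.

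**Case $k_*=b$.** The inputs are independent of the teacher. The mutual information between $\bar w_I$ and $\theta_t$ is therefore at most $\mathbb E\,\mathrm{KL}(p_t\|\pi)$, which is at most $Cb\le Ck$ by (5). The Gaussian rate-distortion bound states that an estimate of $n$ independent standard normals carrying information $R$ has squared error at least $ne^{-2R/n}$. Hence $\mathcal E\ge2ke^{-C}$.

**Case $k_*=(b^3B^2)^{1/(2+\alpha)}$.** Let $G_I=(z_i(x_\mu))_{\mu\le P,\,i\in I}$ and $\Lambda_I=\mathrm{diag}(\eta_i)_{i\in I}$. By Markov's inequality, with probability at least $\frac12$ the inputs satisfy

$$\|G_I\|^2\le CP,\qquad \mathrm{tr}K\le CP,\qquad \mathbb E_\pi|F|^2\le8P,\qquad \sup_\theta|F|^2\le8PB^2.$$

Fix such inputs. Suppose first that the parameter space is a torus.

Up to terms independent of $\theta$, the potential $\beta H$ depends on $\bar w_I$ through $-\bar w_I\cdot h$, where $h=\beta\Lambda_I^{1/2}G_I^\top F$. We have $\sup|h|^2\le Cb^2B^2\eta_k$. By (5), the teacher average of $1+S$ is at most $Cb$.

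Let $\varphi$ be any smooth estimator, and put $V=\mathbb E|\bar w_I-\varphi(\theta_t)|^2$. At each teacher, apply Lemma 2 to $\varphi$ minus the constant vector $\bar w_I$. Gaussian integration by parts and Cauchy–Schwarz give

$$2k=\mathbb E\big[\bar w_I\cdot(\bar w_I-\varphi(\theta_t))\big]+\mathbb E\sum_{i\in I}\partial_{\bar w_i}\mathbb E[\varphi_i(\theta_t)\mid\bar w]\le\Big(\sqrt{2k}+C\sqrt{b^3B^2\eta_k}\Big)\sqrt V.$$

Since $b^3B^2\eta_k\le k$, we obtain $V\ge ck$.

To pass to $\mathbb R^d$, take a smooth cutoff $0\le\zeta_L\le1$ that equals one on $[-L,L]^d$ and is supported in $(-2L,2L)^d$. On the torus $[-2L,2L]^d$, use the outputs $\zeta_LF$ and a prior proportional to $\zeta_L\pi+(1-\zeta_L)L^{-d-1}$. These priors converge to $\pi$ in total variation. Because $F$ is bounded, the estimates above hold for large $L$ with the same order of constants.

The drifts agree on $[-L,L]^d$, and (2) does not explode. Hence the laws of $\theta_t$ converge in total variation for each teacher. This gives $V\ge ck$ on $\mathbb R^d$ for all $\varphi\in C_c^\infty$, and by density in $L^2$ for all estimators. Averaging over the inputs completes the proof. ∎

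## D Effective Markov chain: proof of Lemma 3

**The landscape.** Embed the tree in the plane with straight edges. Place small disjoint discs $D_o$ at the vertices, and join their centers by thin rectangles along the edges. The union is a bounded Lipschitz domain $\Omega$. Let $C_e$ be the part of rectangle $e$ outside the closed discs. For thin enough rectangles, these corridors have disjoint closures.

Let $\mathrm{cap}_e\in(0,\infty)$ be the minimum of $\int_{C_e}|\nabla u|^2$ over $H^1$ functions on the rectangle and its two discs that equal $0$ on one disc and $1$ on the other.

Choose smooth functions $\phi_{o,M},\phi_{e,M}$ with values in $[0,1]$, compactly supported in $D_o$ and $C_e$ respectively, and eventually equal to one on each compact subset. Choose a smooth positive function $q$ equal to $c_e/\mathrm{cap}_e$ on $C_e$. Let $\zeta_M$ be smooth compactly supported cutoffs that decrease to the indicator of $\overline\Omega$. Set

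$$f_\theta=\sum_o\phi_{o,M}(\theta)f_o+\sum_e\phi_{e,M}(\theta)f_e,\qquad \pi_M=\sum_o\frac{m_o}{|D_o|}\phi_{o,M}+\frac{q\,\zeta_M}M+\frac{e^{-|\theta|^2}}{M^2}.$$

The prior is the normalization of $\pi_M$. The claims about the form of the outputs and about $\mathbb E_\pi\|f_\theta\|^2$ are immediate.

**Convergence of resolvents.** Fix the data and put $\varrho_M=\pi_Me^{-\beta H}$. Here $H$ is bounded uniformly in $\theta$ and $M$. Regard a function $g$ on the vertices as a function that is constant on each disc and zero elsewhere. We claim that for every $\lambda>0$,

$$\min_u\int\big[\lambda(u-g)^2+M|\nabla u|^2\big]\varrho_M\ \longrightarrow\ \min_{(u_o)}\Big[\lambda\sum_om_oe^{-\beta H(f_o)}(u_o-g_o)^2+\sum_{e=oo'}c_ee^{-\beta H(f_e)}(u_o-u_{o'})^2\Big]. \tag{11}$$

For the upper limit, take the discrete minimizer on the discs and interpolate by capacity minimizers in the corridors. Extend it to a bounded, compactly supported $H^1$ function on $\mathbb R^2$. Its gradient vanishes on the discs, and dominated convergence gives the right side of (11).

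For the lower limit, note that the minimizers are bounded by $\max|g|$ and that $M\varrho_M$ is bounded below on $\Omega$. Along any subsequence, a further subsequence therefore converges weakly in $H^1(\Omega)$ and strongly in $L^2(\Omega)$. The limit is constant on each disc, because $M\varrho_M\to\infty$ on its compact subsets. Weak lower semicontinuity on compact subsets of the corridors and the definition of $\mathrm{cap}_e$ give the matching bound.

**Convergence of the dynamics.** After speeding up time by $\beta M$, the diffusion (2) has Dirichlet form $M\int|\nabla u|^2\varrho_M$ on $L^2(\varrho_M)$. The left side of (11) equals $\int\frac{\lambda s}{\lambda+s}\,d\nu_M(s)$, where $\nu_M$ is the spectral measure of $g$. The right side is the same expression for the chain (6).

The total masses of these measures converge as well. Hence their Stieltjes transforms converge, and $\nu_M$ converges weakly. By polarization, the semigroup matrix elements $\langle g,T_tg'\rangle_{\varrho_M}$ converge for all vertex functions $g,g'$.

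The test error conditional on the data is

$$\Big\langle e^{\beta H},\,T_t\,\tfrac12\|y-f_\theta\|^2\Big\rangle_{\varrho_M}\Big/\int\pi_M .$$

Both functions in the inner product are uniformly bounded. They agree with vertex functions outside a set of $\varrho_M$-mass $o(1)$. The conditional error therefore converges to that of the chain. It is bounded by $\|y\|^2$ plus a constant, so we may average over the data. ∎

## E Construction: proof of Theorem 3

Throughout, $P$ is large. Set

$$\ell=\log P,\qquad \varepsilon=\ell^{-\alpha-2},\qquad \rho=\ell^{-2\alpha}/8,\qquad k=\lfloor\varepsilon^{10}k_*\rfloor,\qquad \tau^2=\sum_{i>k}\eta_i\asymp k^{-\alpha}.$$

Since $b\ge P^\delta$, the integer $k$ is at least a positive power of $P$. Write $z=(z_1,\dots,z_k)$, let $G$ have rows $z^\mu=z(x_\mu)$, and decompose $Y=Gv^*+\xi$ as in Appendix A.2. We use the convention $\mathrm{sign}(0)=1$.

### E.1 Typical data

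Outside an event of probability $e^{-c\ell^2}$,

$$\|G^\top G/P-I\|\le\varepsilon^2,\quad \max_\mu\big||z^\mu|^2/k-1\big|\le\varepsilon^2,\quad |v^*|\le\ell,\quad |\xi|\le\sqrt P\,\ell\tau,\quad \beta H(0)\ge b\rho. \tag{12}$$

The first two bounds follow from (4) and chi-square concentration.

For the next two, note that a convex combination $X$ of the $\bar w_i^2$ has $\mathbb Ee^{X/4}\le\sqrt2$. Thus $|v^*|\le\ell$ and $\sum_{i>k}\eta_i\bar w_i^2\le\ell^2\tau^2/2$ with the required probability. Given the teacher, the $\xi_\mu$ are independent Gaussians with the latter sum as their variance.

For the last bound, the first $\lfloor\ell^2\rfloor$ modes alone give $\|y\|^2\ge\ell^{-2\alpha}/2$ with the required probability. Chi-square concentration then gives $|Y|^2/P\ge\ell^{-2\alpha}/4$.

### E.2 Learning from noisy bits

Let $r_s=\ell\varepsilon^s$, and let $J$ be the least integer with $r_J<\ell\tau/\varepsilon^2$. Then $2\le J\le C\ell$. Define

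$$\lambda=\min\Big\{\varepsilon,\frac{bB\tau}{2\sqrt k}\Big\},\qquad A_s=\frac{\lambda\sqrt k}{b\,r_s},\qquad n=\Big\lceil\frac k{\lambda^2\varepsilon^4}\Big\rceil,\qquad D=Jn.$$

For $s<J$ we have $r_s\ge\tau$, so $A_s\le B/2$. The definition of $k_*$ gives

$$D\le C\ell\Big(\frac k{\varepsilon^6}+\frac{k^{2+\alpha}}{\varepsilon^4b^2B^2}\Big)\le C\ell\,\varepsilon^4b. \tag{13}$$

The middle expression also shows that $D$ is at most a power of $P$.

Draw independent probes $u_0,\dots,u_{D-1}\sim\mathcal N(0,I_k)$, and start from $v_0=0$. Step $j$ belongs to stage $s=\lfloor j/n\rfloor$. It draws a bit $\sigma_j=\pm1$ with probability

$$\frac{e^{\pm X_j}}{2\cosh X_j},\qquad X_j=\beta A_s\sum_\mu R_\mu\,\mathrm{sign}(u_j\cdot z^\mu),\qquad R=Y-Gv_s. \tag{14}$$

At the end of stage $s$, let $v_{s+1}$ be the projection onto the ball $|v|\le\ell$ of

$$v_s+\sqrt{\frac\pi2}\;\frac{r_s}{\lambda n}\sum_{j\text{ in stage }s}\sigma_ju_j. \tag{15}$$

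Thus $v_s$ is a function of the probes and the first $sn$ bits only.

**Claim.** Given (12), outside an event of probability $e^{-c\ell^2}$ we have

$$|v_s-v^*|\le r_s,\qquad \beta H(v_s\cdot z)\le2br_s^2\quad(s\le J),\qquad |X_j|\le1\quad(j<D). \tag{16}$$

*Proof.* We have $|v_0-v^*|\le r_0$. Suppose $|v_s-v^*|\le r_s$. Since $\ell\tau\le\varepsilon r_s$ for all $s\le J$, (12) gives $|R|\le2\sqrt P\,r_s$. This is the bound on $H$. Now let $s<J$ and condition on the earlier stages.

We use the Gaussian Hölder inequality of Chen et al. (2015, Theorem 1). It states that if $(Z_\mu)$ is a centered Gaussian vector with unit variances and covariance at most $pI$, then for non-negative measurable $g_\mu$,

$$\mathbb E\prod_\mu g_\mu(Z_\mu)\le\prod_\mu\big(\mathbb E\,g_\mu(Z_\mu)^p\big)^{1/p}.$$

By (12), it applies to $Z_\mu=u_j\cdot z^\mu/|z^\mu|$ with $p=2P/k$. For real $q$,

$$\mathbb Ee^{qX_j}\le\prod_\mu\cosh(pq\beta A_sR_\mu)^{1/p}\le\exp\big(\tfrac12pq^2\beta^2A_s^2|R|^2\big)\le e^{4q^2\lambda^2}.$$

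Hence $\Pr(|X_j|>1)\le2e^{-1/(16\varepsilon^2)}$ and $\mathbb EX_j^6\le C\lambda^6$.

Next, $\mathbb E[\sigma_ju_j]=\mathbb E[u_j\tanh X_j]$. Use $|\tanh X-X|\le|X|^3$ and $\mathbb E[u\,\mathrm{sign}(u\cdot z)]=\sqrt{2/\pi}\,z/|z|$. Testing the remainder against unit vectors, we obtain, with errors in Euclidean norm,

$$\sqrt{\frac\pi2}\,\frac{r_s}\lambda\,\mathbb E[\sigma_ju_j]=\frac1P\sum_\mu\frac{\sqrt k}{|z^\mu|}R_\mu z^\mu+O(\lambda^2r_s)=v^*-v_s+O(\varepsilon^2r_s).$$

The last step uses (12), the identity $R=G(v^*-v_s)+\xi$, and $\ell\tau\le\varepsilon^2r_s$.

Within the stage, the vectors $\sigma_ju_j$ are independent and identically distributed. Their projections on unit vectors have the modulus of a standard normal variable. A sub-Gaussian tail bound and a $\frac12$-net of the sphere show that their average lies within $C\sqrt{k/n}\le C\lambda\varepsilon^2$ of its mean, except with probability $e^{-k}$.

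Thus (15) lies within $C\varepsilon^2r_s\le r_{s+1}$ of $v^*$. Projection onto a ball containing $v^*$ preserves this bound. Induction and a union bound over the polynomially many steps prove the claim. ∎

### E.3 The tree

Take the binary tree of bit strings of length at most $D$. Put

$$\log c_j=j\ell^2+\gamma_{\lfloor j/n\rfloor},\qquad \gamma_0=0,\qquad \gamma_s=-b\rho+2s\,br_1^2\quad(s\ge1).$$

A vertex at depth $j$ determines $v_s$ for $s=\lfloor j/n\rfloor$. Its output is $f_o=v_s\cdot z$. If $j<D$, the edge to its child $\sigma=\pm1$ has

$$f_e=v_s\cdot z+\sigma A_s\,\mathrm{sign}(u_j\cdot z),\qquad c_e=c_j\,e^{bA_s^2/2}.$$

The root has mass $1$. Each leaf has mass $m=2^{-D-1}e^{-\ell^2}$. Every other vertex at depth $j$ has mass $\min\{m,c_j\}$. None of these quantities depends on the data. The total mass away from the root is at most $e^{-\ell^2}$.

The probe has modulus one at every input, so its quadratic contribution to $H$ cancels exactly:

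$$c_ee^{-\beta H(f_e)}=W_je^{\sigma X_j},\qquad W_j:=c_je^{-\beta H(v_s\cdot z)}.$$

Conditional on moving to a child, the chain (6) therefore chooses it with probability (14). We couple the chain to the scheme of E.2 until its first backward step. Assume that it starts at the root and that (12) and (16) hold.

**The chain moves forward.** Along the path, $W_j/W_{j-1}\ge e^{\ell^2}$ for $0<j<D$. Within a stage this is an equality. At the first change of stage, the logarithm of the ratio is

$$\ell^2+\big[\beta H(0)-b\rho\big]+\big[2br_1^2-\beta H(v_1\cdot z)\big]\ge\ell^2.$$

At a later change into stage $s$, it is at least $\ell^2+2br_1^2-\beta H(v_s\cdot z)\ge\ell^2$. Since $|X_j|\le1$, the probability of a backward step before a leaf is reached is at most $De^{1-\ell^2}$.

**It reaches a leaf in time.** The forward rate at depth $j$ is $2c_j\cosh(X_j)/m_o\ge2$. Put $t_0=e^{b\rho/4}$. By Markov's inequality, the $D$ holding times sum to more than $t_0$ with probability at most $D/t_0$.

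**It stays there.** By (6) and (16), the logarithm of the escape rate from the leaf is at most

$$D\ell^2-b\rho+2J\,br_1^2+(D+2)+\ell^2.$$

By (13) and $r_1=\ell\varepsilon$, the positive terms sum to at most $Cb\,\ell^3\varepsilon^2\le Cb\rho/\ell$. The escape rate is therefore at most $e^{-b\rho/2}$. The probability of leaving the leaf before time $t_0$ is at most $e^{-b\rho/4}$.

### E.4 Generalization error

Since $b\rho\gg\ell^2$, the chain occupies a vertex with $|v-v^*|\le r_J$ at time $t_0$, except with probability $e^{-c\ell^2}$. Every vertex has $|v|\le\ell$, so Cauchy–Schwarz controls the exceptional event. We obtain

$$\mathbb E\|y-f_{O_{t_0}}\|^2\le r_J^2+\tau^2+C\ell^2e^{-c\ell^2}\le C\ell^2\varepsilon^{-4-10\alpha}\,k_*^{-\alpha}.$$

This expectation includes the probes. Fix a realization of them for which the bound holds, and apply Lemma 3 with $M$ large and $t=\beta Mt_0$.

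It remains to check (3). The root has output zero, so $\mathbb E\|f_{O_0}\|^2\le\ell^2e^{-\ell^2}<1$. This gives the first condition for large $M$. Every output satisfies

$$P^{-1/2}|F(\theta)|\le\ell\,\|G\|/\sqrt P+B/2.$$

Since $\mathbb E\|G\|^2\le4P$, the root mean square of the right side is at most $2\ell+B/2\le B$. The architecture therefore belongs to $\mathcal A(B)$, and $\mathcal L(t)\le k_*^{-\alpha}(\log P)^C$. ∎
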